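# Correcting Simplified Observation Models in Continuous POMDP Policy Evaluation with Upper and Lower Bounds on the Number of Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a partially observable Markov decision process (POMDP) can be made affordable by replacing a costly observation model with a cheap one. Lev-Yehudi, Barenboim and Indelman bound the resulting value error by a sum of local distances between the two models, with no online call to the costly model. We ask how far a limited number of calls can improve this bound for a given policy with horizon $L$. Suppose that returns lie in $[-1,1]$, that the local distances are known and sum to at most $\varphi$ on every trajectory, and that the likelihood ratio of the models is bounded. Without calls, the error is at most $\varphi$. For fixed $\varphi$, $k\ge1$ and $\varepsilon>0$, we show that $O(\log^{k-1}L)$ calls give expected error $\varphi^{k+1}/(k+1)!+\varepsilon$. Conversely, every estimator with $o(\log^{k-1}L)$ calls has worst-case error at least $(1-e^{-\varphi})^k/k!-o(1)$. Thus, for small $\varphi$, the first additional order of accuracy costs a constant number of calls, and each later one costs a factor $\Theta(\log L)$. If the ratio is unbounded, or the sum is bounded only in expectation, then for $\varphi\le1$ even $o(L)$ calls improve the error $\varphi$ by at most a constant factor.

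## 1 Introduction

A POMDP describes an agent that acts on noisy measurements of a hidden state. Online solvers assess a policy by simulating its trajectories, and they consult the observation model at every simulated step. When that model is a large neural network, these calls can dominate the cost of planning.

Lev-Yehudi, Barenboim and Indelman (2024) simulate with a simplified model $q_Z$ in place of the original model $p_Z$. They summarize $p_Z$ offline by a state-dependent distance $\Delta_Z(x)$. For normalized returns, their results bound the value error by the expected sum of $\Delta_Z$ along a simplified trajectory. At the other extreme, simulation with $p_Z$ has no bias but spends $L$ calls on each trajectory.

We study the range between these extremes. The distance-based bound is informative when the average distance per step is of order $1/L$ or less. A call at a random step may then have only about a $1/L$ chance of seeing any difference between the models, which suggests that $o(L)$ calls are useless. We show that this is essentially true in general. Under a bounded likelihood ratio and a pathwise bound on the sum, however, any fixed accuracy is attainable with far fewer calls than a single trajectory uses.

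### 1.1 Contribution

We evaluate a given policy with returns in $[-1,1]$, and $\Delta_Z$ is known. The first two results assume that $p_Z/q_Z$ is bounded and that $\sum_t\Delta_Z(x_t)\le\varphi$ on every trajectory. All parameters other than $L$ are fixed.

- We give an estimator with error $\varphi^{k+1}/(k+1)!+\varepsilon$ that makes $O(\log^{k-1}L)$ calls and simulates $O(L\log^kL)$ cheap steps (Theorem 1).
- We construct POMDPs on which every adaptive estimator with $o(\log^{k-1}L)$ calls has error at least $(1-e^{-\varphi})^k/k!-o(1)$, even with unlimited cheap simulation (Theorem 2).
- We show that both assumptions are needed. If either is relaxed, then for $\varphi\le1$ the bound without calls is optimal up to a constant factor among estimators with $o(L)$ calls (Theorem 3).

The first two results give the following bounds on the optimal worst-case error as $L\to\infty$. In each row, the ratio of the two bounds tends to $1$ as $\varphi\to0$.

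| Number of calls $Q$ | Error at least | Error at most |
|---|---|---|
| $Q=0$ | $1-e^{-\varphi}$ | $\varphi$ (Lev-Yehudi et al.) |
| $1\ll Q\ll\log L$ | $(1-e^{-\varphi})^2/2$ | $\varphi^2/2$ |
| $\log L\ll Q\ll\log^2L$ | $(1-e^{-\varphi})^3/6$ | $\varphi^3/6$ |
| $\log^{k-2}L\ll Q\ll\log^{k-1}L$ | $(1-e^{-\varphi})^k/k!$ | $\varphi^k/k!$ |

### 1.2 Related Work

**Simplified Models With Guarantees.** Pariente and Indelman (2026) extend bounds based on local distances to risk-averse policy evaluation. Demirci, Kara and Yüksel (2025) bound the effect of perturbing the observation kernel, and show that the linear dependence in their filter kernel bounds is sharp. Lobel and Parr (2024) give a tight form of the simulation lemma for MDPs. These works measure the error of using the wrong model. They do not consider reducing it with a budget of calls.

**Correcting a Cheap Model.** Hoerger, Kurniawati and Elfes (2019) apply multilevel Monte Carlo to POMDP transition models. This reduces the number of costly episodes, each of which is still simulated step by step. The expansion in our Lemma 1 is a finite-horizon form of operator splitting value iteration (Rakhsha et al. 2022) and of the Taylor expansion of Tang, Valko and Munos (2020). The expansion itself is not new. Our contribution is to evaluate it with polylogarithmically many calls, and to prove that no method needs asymptotically fewer. We know of no earlier bounds of this kind.

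**Query Complexity.** Our estimator uses noisy binary search (Feige et al. 1994) and geometric resampling (Neu and Bartók 2013). The lower bound draws on two ideas used by Ben-David and Blais (2020). One is to let a slightly biased string serve as an address into a table. The other is to measure progress by squared Hellinger distance per expected query.

## 2 Preliminaries

We consider a POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,p_T,p_Z,r,\gamma,L,b_0\rangle$ on standard Borel spaces. The initial state is $x_0\sim b_0$. For $t=1,\dots,L$, the state is $x_t\sim p_T(\cdot\mid x_{t-1},a_{t-1})$ and the observation $z_t$ has density $p_Z(\cdot\mid x_t)$.

A fixed policy $\pi$ chooses each of $a_0,\dots,a_L$ from the preceding actions and observations. Executing $\pi$ does not require $p_Z$. Action values are covered by fixing its first action.

The return is $G=\sum_{t=0}^L\gamma^tr_t(x_t,a_t)$. We normalize so that $\sum_t\gamma^t\sup|r_t|\le1$, and hence $|G|\le1$. The value $V^p$ is the expectation of $G$, and $V^q$ is its expectation when $q_Z$ replaces $p_Z$. The local distance is
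$$\Delta_Z(x)=\int_{\mathcal Z}|p_Z(z\mid x)-q_Z(z\mid x)|\,dz .$$
Corollary 1 of Lev-Yehudi et al. (2024) gives
$$|V^p-V^q|\le\mathbb E^q\sum_{t=1}^L\Delta_Z(x_t).\tag{1}$$
In all our hard instances, $\gamma=1$ and the only reward is terminal with maximum magnitude $1$. Their bound then equals the right side of (1).

Logarithms are natural. For distributions on a finite set, write $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard facts that $h$ is a metric and that
$$\tfrac12h^2\le\mathrm{TV}\le h,\qquad h^2\le\mathrm{KL}\le\chi^2 .$$
We also use the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

## 3 Methodology

### 3.1 Problem Formulation

An *estimator* knows $\pi$, $q_Z$, the function $\Delta_Z$, and every component of the POMDP except $p_Z$. It may simulate the simplified POMDP from any partial trajectory.

A *call* is made at a state $x$ of the estimator's choice. It returns either a sample from $p_Z(\cdot\mid x)$ or the density $p_Z(z\mid x)$ at a chosen $z$. Calls may be adaptive and randomized. As in Lev-Yehudi et al. (2024), we treat the offline computation of $\Delta_Z$ as exact, and we do not charge for it.

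We make two assumptions, with known constants $\varphi>0$ and $\rho\ge2$.

- **(i)** On every trajectory of $\pi$ in the simplified POMDP, $\sum_{t=1}^L\Delta_Z(x_t)\le\varphi$.
- **(ii)** For all $x$ and $z$, $p_Z(z\mid x)\le\rho\,q_Z(z\mid x)$.

Define the minimax error
$$\mathcal E_L(Q)=\inf_{\hat V}\ \sup\ \mathbb E|\hat V-V^p| .$$
The infimum is over estimators that make at most $Q$ calls on every run. The supremum is over problems of horizon $L$ that satisfy (i) and (ii). By (1), $\mathcal E_L(0)\le\varphi$.

### 3.2 Expansion Around the Simplified Model

A *node* $v_t$ is a simulated trajectory up to and including $z_t$, $a_t$ and, if $t<L$, the next state $x_{t+1}$. Expectations over nodes refer to the simplified POMDP. Set
$$\xi_t=\frac{p_Z(z_t\mid x_t)}{q_Z(z_t\mid x_t)}-1,\qquad\Delta_t=\Delta_Z(x_t),\qquad c_t=\sum_{u=1}^t\Delta_u .$$
One call reveals $\xi_t$. Both $\Delta_t$ and $c_t$ are determined by $v_{t-1}$, and (ii) gives
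$$\mathbb E[\xi_t\mid v_{t-1}]=0,\qquad\mathbb E[|\xi_t|\mid v_{t-1}]=\Delta_t,\qquad|\xi_t|\le\rho.\tag{2}$$
Define $U^{(-1)}=0$ and, for $i\ge0$,
$$U^{(i)}_t=\mathbb E\Big[G+\sum_{u>t}\xi_uU^{(i-1)}_u\ \Big|\ v_t\Big].\tag{3}$$

**Lemma 1.** *Assume (i) and (ii), and let $B=e^\varphi$. For every $i\ge0$,*
$$|V^p-\mathbb EU^{(i)}_0|\le\frac{\varphi^{i+1}}{(i+1)!}.$$
*Moreover, $U=U^{(i)}$ satisfies*
$$|U_t|\le B,\qquad\big|\mathbb E[U_t-U_{t-1}\mid v_{t-1}]\big|\le B\Delta_t.\tag{4}$$

All proofs are in the appendix.

### 3.3 Online Estimator of the Correction

Evaluating the sum in (3) directly takes a call at every step. By (2), however, only the changes of $U$ contribute to its expectation, and steps at which $U$ changes by at most $\eta$ contribute at most $\eta\varphi$ in total. We therefore search for large jumps of $U$ and call $p_Z$ there. We use the following form of the search of Feige et al. (1994).

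**Lemma 2.** *Let $a<b\le a+L$ be integers, with $L\ge2$. Suppose that a test at $u\in(a,b]$ answers "near" or "far". There is a procedure that makes $O(\log L)$ tests and returns at most one index in $(a,b]$, with the following property. Let $t\in(a,b]$, and call an answer correct if it is "near" for $u<t$ and "far" for $u\ge t$. If each test is correct with probability at least $19/20$ given the earlier answers, then the procedure returns $t$ with probability at least $1/2$.*

Let $U$ be a function of the node that satisfies (4), and let $\eta\in(0,1]$. Suppose we have an *evaluator* that, given any node $v_t$, returns $\hat U_t\in[-B,B]$ with mean absolute error at most $\eta/80$. Each use of it has fresh randomness. Put
$$\kappa=\frac{\eta^3}{8B^3(2+\varphi)^2},$$
and choose an integer $S$ with $2B(1-\eta/(4B))^S\le\eta$.

**Algorithm 1** (correction from a node $v_{t_0}$).

1. Simulate one continuation of $v_{t_0}$ and set $Y=0$.
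2. Call $t>t_0$ a *checkpoint* if $\lfloor c_t/\kappa\rfloor>\lfloor c_{t-1}/\kappa\rfloor$. At each checkpoint, add $\xi_t\hat U_t$ to $Y$.
3. Call a maximal run $(a,b]$ of the remaining steps a *window*. In each window, run the search of Lemma 2. A test at $u$ answers "far" if $|\hat U_u-\hat U_a|>2\eta$.
4. Suppose the search returns $t$. Resimulate from $v_t$ to the end of the window, and search the resulting window from $a$ again. Repeat until $t$ is returned again or $S$ attempts have been made. If $R$ attempts were made, add $R\,\xi_t(\hat U_t-\hat U_a)$ to $Y$.

A search can miss a jump that is later reversed, and step 4 compensates for this. It can also miss a jump that follows earlier movement in the same window. Such jumps contribute little, because each window carries distance less than $\kappa$ and few windows contain significant movement.

**Lemma 3.** *Assume (i) and (ii). There is $C=C(\varphi,\rho,\eta)$ such that Algorithm 1 uses at most $C$ calls, $C\log L$ evaluations and $CL$ simulated steps, excluding the work inside the evaluator. Its output satisfies $|Y|\le C$ and*
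$$\Big|\mathbb E\Big[Y-\sum_{t>t_0}\xi_tU_t\ \Big|\ v_{t_0}\Big]\Big|\le(6\varphi+1)\eta .$$

Evaluating $U^{(0)}$ takes no calls. Applying Lemma 3 recursively gives the upper bound.

**Theorem 1.** *Assume (i) and (ii). For every integer $k\ge1$ and every $\varepsilon>0$, there is $C=C(k,\varphi,\rho,\varepsilon)$ with the following property. For all $L\ge2$, an estimator that makes at most $C\log^{k-1}L$ calls and simulates at most $CL\log^kL$ simplified steps achieves*
$$\mathbb E|\hat V-V^p|\le\frac{\varphi^{k+1}}{(k+1)!}+\varepsilon .$$

## 4 Lower Bounds

The estimator above nests $k$ searches, of which only the innermost is free. We now construct instances on which the cost of the other $k-1$ cannot be avoided.

### 4.1 Hard Instances

Fix integers $k,K\ge1$ and a number $\beta\in(0,1)$. For large $L$, put
$$n=\lfloor L/K\rfloor,\qquad\delta=\frac{\varphi}{Kn},\qquad N=\Big\lfloor\frac1{k\delta}\Big\rfloor .$$
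Thus $N=\Theta(L)$. The first $Kn$ steps form $K$ *blocks* of length $n$.

**The known components.** Let $\mathcal Z=[-1,1]$ and $q_Z\equiv1/2$. Choose disjoint intervals $I_{i,u}\subset(0,1]$ of length $\delta$, for $1\le i\le k$ and $1\le u\le N$. An observation $z$ has *label* $(i,u)$ if $|z|\in I_{i,u}$, and a blank label otherwise. Its *symbol* consists of its label and its sign.

The policy plays the symbol of the latest observation, and the action $a_0$ is ignored. For $t\ge1$, the state $x_t$ is the string $a_1\cdots a_{t-1}$. To obtain a continuous state space, one may assign each string its own interval and make the transitions uniform on these intervals.

The only reward is terminal, and $\gamma=1$. The reward is the sign of the first of $a_1,\dots,a_{Kn}$ that has label $(1,1)$, or $0$ if there is none.

**Random tables.** The unknown model is described by a tree of tables. A table has a *role* $\omega\in\{\pm1,\dots,\pm k\}$. We define the law $P^m_\omega$ of a table of depth $m$ and role $\omega$ recursively. Write $\bar P^m$ for the average of these $2k$ laws, and put
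$$M^m_\omega=(1-\beta)P^m_\omega+\beta\bar P^m .$$
Under $M^m_\omega$, the role is *redrawn* uniformly with probability $\beta$. A table of depth $0$ is empty. For $m\ge1$, a table is generated in three steps.

1. *Keys.* For $2\le i\le k$, key $i$ consists of independent uniform pairs $(u^i_t,s^i_t)\in\{1,\dots,N\}\times\{\pm1\}$, for $t=1,\dots,n$. Different keys are independent. Key $1$ is public, with $(u^1_t,s^1_t)=(1,+1)$.

2. *Root entries.* Let $i=|\omega|$. For each step $t\le n$ and label $\ell$, set $T(t,\ell)=\operatorname{sgn}(\omega)s^i_t$ if $\ell=(i,u^i_t)$, and $T(t,\ell)=0$ otherwise.

3. *Children.* Let $y$ be a string of $n$ symbols. Key $i$ *fires* at $t$ if $y_t$ has label $(i,u^i_t)$. If it fires, put $X_i(y)=s^i_t\operatorname{sgn}(y_t)$ for the first such $t$. Define
$$g(y)=\begin{cases}(i-1)X_i(y)&\text{if $i$ is the smallest key in $\{2,\dots,|\omega|\}$ that fires,}\\ \omega&\text{if none of these keys fires.}\end{cases}\tag{5}$$
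Given the keys, attach to every $y$ an independent child table with law $M^{m-1}_{g(y)}$.

**The original model.** A table of depth $K$ defines $p_Z$ as follows. At step $t$ of a block, the completed blocks stored in the state $x$ give a path from the root to a descendant table. With $T$ denoting that table's root entries, set
$$p_Z(z\mid x)=\tfrac12\big(1+T(t,\operatorname{label}(z))\operatorname{sgn}z\big).$$
At all other states, set $p_Z=q_Z$.

For every table, $p_Z\le2q_Z$, and $\Delta_Z=\delta$ at each of the first $Kn$ steps. Hence (i) and (ii) hold, the right side of (1) equals $\varphi$, and $\Delta_Z$ reveals nothing about the table.

Under $p_Z$, the magnitude $|z|$ is uniform. The sign of $z$ equals the corresponding entry if that entry is nonzero, and is uniform otherwise. Either kind of call can therefore be simulated by reading one entry.

### 4.2 Bound for Adaptive Estimators

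Suppose the root has role $\sigma k$, where $\sigma\in\{\pm1\}$. If the keys $k,k-1,\dots,1$ fire in that order, they pass $\sigma$ down to the reward.

**Lemma 4.** *Let $\sigma$ be uniform, and draw the table from $P^K_{\sigma k}$. Then*
$$\liminf_{L\to\infty}\mathbb E[\sigma V^p]\ge(1-\beta)^Kw_K,$$
*where $w_K$ does not depend on $\beta$ and $w_K\to(1-e^{-\varphi})^k/k!$ as $K\to\infty$.*

To recognize a role of magnitude $i$, an estimator must locate a pair of key $i$. This takes about $\log N$ bits of information, and each bit comes from recognizing a child's role of magnitude $i-1$. The smaller keys in (5) act as decoys: they make children with small roles appear at the same rate under all larger roles.

The next lemma makes this precise. Distances between table laws refer to the transcript of a given decision tree.

**Lemma 5.** *For each $m$ there is $C_m=C_m(k,\beta)$ such that the following holds for all sufficiently large $N$. Take any deterministic decision tree of depth at most $\sqrt N$ that reads entries of a table of depth $m$. Let $Q$ be the number of entries it reads. If $|\omega|,|\omega'|\ge i\ge1$, then*
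$$h^2(P^m_\omega,P^m_{\omega'})\le C_m(\log N)^{1-i}\,\mathbb E_{\bar P^m}Q .$$

The two lemmas yield our main result.

**Theorem 2.** *Fix $\varphi>0$, $\rho\ge2$ and an integer $k\ge1$. If $Q_L=o(\log^{k-1}L)$, then*
$$\liminf_{L\to\infty}\mathcal E_L(Q_L)\ge\frac{(1-e^{-\varphi})^k}{k!}.$$

**Corollary 1.** *Fix $\varphi>0$ and $\rho\ge2$. Let $Q^*_L(\varepsilon)$ be the least $Q$ with $\mathcal E_L(Q)\le\varepsilon$.*

*(a) If*
$$\frac{\varphi^{k+1}}{(k+1)!}<\varepsilon<\frac{(1-e^{-\varphi})^k}{k!},$$
*then $Q^*_L(\varepsilon)=\Theta(\log^{k-1}L)$. This range of $\varepsilon$ is nonempty whenever $\varphi\le1/k$.*

*(b) The lower and upper limits of $\log Q^*_L(\varepsilon)/\log\log L$ as $L\to\infty$ are both*
$$(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .$$

### 4.3 Necessity of the Assumptions

Bound (1) needs neither (i) nor (ii). In that generality, a sublinear number of calls gains little.

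**Theorem 3.** *Fix $0<\varphi\le1$.*

*(a) If (i) holds and (ii) is dropped, every estimator with $o(L)$ calls has worst-case expected error at least $1-e^{-\varphi/2}-o(1)$.*

*(b) If (ii) holds with $\rho=2$ and (i) is weakened to $\mathbb E^q\sum_t\Delta_Z(x_t)\le\varphi$, every estimator with fewer than $\lfloor L/2\rfloor$ calls has worst-case expected error at least $\varphi/3$.*

## 5 Conclusion

Under (i) and (ii), the local distance bound $\varphi$ is the first member of the sequence $\varphi,\ \varphi^2/2,\ \varphi^3/6,\dots$ of attainable errors. A constant number of calls approaches the second member, and each later member costs another factor of $\log L$. For small $\varphi$, these call counts are optimal up to constants, and the error levels are optimal to leading order.

The results concern the evaluation of a given policy and are asymptotic in the horizon. The constants in Theorem 1 are large, and we make no claim about practical running time. For $\varphi$ that is not small, the exact error levels remain open.

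## Appendix: Proofs

### Lemma 1

Let $U^*_t$ be the expected return under $p_Z$ given $v_t$. Then $U^*_L=G$ and $U^*_{t-1}=\mathbb E[(1+\xi_t)U^*_t\mid v_{t-1}]$. Unrolling this recursion gives
$$U^*_t=\mathbb E\Big[G+\sum_{u>t}\xi_uU^*_u\ \Big|\ v_t\Big].$$

We prove by induction that $|U^*_t-U^{(i)}_t|\le(\varphi-c_t)^{i+1}/(i+1)!$. For $i=-1$, this says $|U^*_t|\le1$. For $i\ge0$, subtract (3) and use (2). Since $c_u$ is determined by $v_{u-1}$,
$$|U^*_t-U^{(i)}_t|\le\mathbb E\Big[\sum_{u>t}\Delta_u\frac{(\varphi-c_u)^i}{i!}\ \Big|\ v_t\Big]\le\int_{c_t}^\varphi\frac{(\varphi-c)^i}{i!}\,dc .$$
The last step uses $\Delta_u=c_u-c_{u-1}$ and the monotonicity of the integrand. This completes the induction.

The first claim follows from $V^p=\mathbb EU^*_0$. We also get $|U^{(i)}_t|\le1+\varphi^{i+1}/(i+1)!\le B$. Finally, (3) gives
$$U^{(i)}_{t-1}=\mathbb E[U^{(i)}_t+\xi_tU^{(i-1)}_t\mid v_{t-1}],$$
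and (2) then yields the second inequality in (4). ∎

### Lemma 2

Split $(a,b]$ into a balanced binary tree of integer intervals, of depth $d=\lceil\log_2(b-a)\rceil$. Below each leaf, attach an infinite chain of copies of that leaf. Treat $a$ as always "near".

Start at the root and run $m=3(d+1)$ rounds. At an interval $(u,w]$, test $u$, $w$ and the splitting point, if there is one. If $u$ is near and $w$ is far, descend: to the left child if the splitting point is far, to the right child if it is near, and to the next copy on a chain. Otherwise move to the parent, or stay if at the root. At the end, return the index of the current leaf or copy, if there is one.

Consider the tree distance to a copy of the leaf $t$ at depth greater than $m$. A round with only correct answers reduces this distance by one. Any other round increases it by at most one. The expected number of rounds with an error is at most $0.15m$. By Markov's inequality, with probability at least $1/2$ there are fewer than $0.3m$ of them. The distance then falls by more than $0.4m>d$, so the walk ends on the chain of $t$. ∎

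### Lemma 3

All expectations are conditional on $v_{t_0}$.

**Cost.** There are at most $\varphi/\kappa$ checkpoints and $\varphi/\kappa+1$ windows. Each uses at most one call and contributes at most $2\rho SB$ to $|Y|$. Each window uses at most $S+1$ searches and $S$ resimulations. This proves the bounds on cost and on $|Y|$.

**An expression for the bias.** The node $v_{t-1}$ determines whether $t$ lies in a window and, if it does, the left endpoint $a$ of that window. In particular, the endpoints of the successive windows are stopping times. Every window has $c_b-c_a<\kappa$, and $B\kappa\le\eta/2$.

For $t$ in a window $(a,b]$, put $D_t=U_t-U_a$. By (2), replacing $U_t$ with $D_t$ at all such steps leaves $\mathbb E\sum_t\xi_tU_t$ unchanged.

Let $\theta_t$ be the probability, given $v_t$, that the search in this window returns $t$. The probability is over both the continuation and the tests. Given $v_t$, each attempt in step 4 succeeds independently with the same probability $\theta_t$. Hence
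$$\mathbb E[R\,\mathbf 1\{\text{the search returns }t\}\mid v_t]=1-(1-\theta_t)^S .$$
The final evaluations are fresh, and the mean of $\hat U_t-\hat U_a$ is within $\eta$ of $D_t$. The absolute bias is therefore at most $\mathbb E\sum_t|\xi_t|e_t$, where $e_t=\eta$ at checkpoints and
$$e_t=\eta+|D_t|(1-\theta_t)^S$$
in windows.

**Steps up to the first movement.** In a window, let $\tau$ be the first $t$ with $|D_t|>\eta$, or $\infty$ if there is none. We claim that $e_t\le6\eta$ for $t\le\tau$.

This is clear if $|D_t|\le5\eta$. Otherwise $t=\tau$, and by symmetry we may assume $D_t>5\eta$. Let $\nu$ be the first $u\in[t,b]$ with $D_u\le3\eta$, or $b$ if there is none. Let $F$ be the event that there is none. Optional stopping and (4) give
$$4\eta\le D_t-B\kappa\le\mathbb E[D_\nu\mid v_t]\le3\eta+2B\,\mathbb P(F\mid v_t).$$
Thus $\mathbb P(F\mid v_t)\ge\eta/(2B)$.

On $F$, we have $|D_u|\le\eta$ before $t$ and $D_u>3\eta$ from $t$ to $b$. By Markov's inequality, both evaluations in a test are accurate to $\eta/2$ with probability at least $19/20$. In that case the test is correct. Lemma 2 gives $\theta_t\ge\eta/(4B)$, so $e_t\le2\eta$ by the choice of $S$. This proves the claim.

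**Later steps.** For $\tau<t\le b$, we have $e_t\le\eta+2B$. The event $\tau<t\le b$ is determined by $v_{t-1}$. By (2), the absolute bias is therefore at most
$$6\eta\varphi+2B\kappa\,\mathbb EJ,$$
where $J$ is the number of windows with $\tau<\infty$.

Consider the martingale
$$W_t=\sum_{t_0<u\le t}\big(U_u-\mathbb E[U_u\mid v_{u-1}]\big).$$
By (4), $|W_L|\le B(2+\varphi)$. In every window counted by $J$, we have $|W_\tau-W_a|\ge\eta-B\kappa\ge\eta/2$. The intervals $(a,\min(\tau,b)]$ are disjoint and have stopping times as endpoints. Orthogonality of martingale increments gives
$$\frac{\eta^2}4\,\mathbb EJ\le\mathbb EW_L^2\le B^2(2+\varphi)^2 .$$
By the choice of $\kappa$, it follows that $2B\kappa\,\mathbb EJ\le\eta$. ∎

### Theorem 1

We show by induction on $i$ that, for every $\alpha>0$, there is an evaluator of $U^{(i)}$ with values in $[-B,B]$ and mean absolute error at most $\alpha$ at every node. It simulates $O(L\log^iL)$ steps. It makes no calls if $i=0$, and $O(\log^{i-1}L)$ calls if $i\ge1$. The constants depend only on $i,\alpha,\varphi,\rho$.

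For $i=0$, average the returns of $\lceil\alpha^{-2}\rceil$ independent continuations.

For $i\ge1$, apply Lemma 3 to $U^{(i-1)}$ with $\eta=\min\{1,\alpha/(12\varphi+2)\}$. The induction hypothesis supplies the evaluator of accuracy $\eta/80$. Add to $Y$ the return of a simulated continuation. By (3), the result has mean within $\alpha/2$ of $U^{(i)}$, and its magnitude is at most $C+1$. Average $\lceil4(C+1)^2/\alpha^2\rceil$ independent copies and clip to $[-B,B]$. The mean absolute error is then at most $\alpha$.

This evaluator uses $O(1)$ direct calls, $O(L)$ direct steps and $O(\log L)$ evaluations of $U^{(i-1)}$. The cost bounds follow.

Finally, average the evaluator of $U^{(k)}$ with $\alpha=\varepsilon/2$ over $\lceil4B^2/\varepsilon^2\rceil$ independent draws of $v_0$. This estimates $\mathbb EU^{(k)}_0$ with mean absolute error at most $\varepsilon$. Lemma 1 completes the proof. ∎

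### Lemma 4

Run the policy under $p_Z$, generating each table when the trajectory reaches it. At each step, each of the $k$ current keys fires with probability $\delta$. These $k$ events are mutually exclusive and independent of the past.

Condition on which keys fire at which steps, on which roles are redrawn, and on the magnitudes of the redrawn roles. This determines the magnitudes of all roles on the trajectory.

When key $i$ fires at step $t$ of a table with role $\omega$, the sign $s^i_t\operatorname{sgn}z$ equals $\operatorname{sgn}\omega$ if $i=|\omega|$. Otherwise it is a fresh uniform sign. So the sign of each role is either a copy of the preceding one or a fresh uniform sign. Likewise, $G$ is zero, a fresh uniform sign, or a copy of the sign of a role. The conditioning determines which case occurs. The conditional expectation of $\sigma G$ is therefore $0$ or $1$.

Let $m_i$ be the first block in which key $i$ fires. Suppose that no role is redrawn and that $m_k<\dots<m_1\le K$. By (5), the role then passes through $\sigma k,\sigma(k-1),\dots,\sigma$, and $G=\sigma$. Hence
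$$\mathbb E[\sigma V^p]=\mathbb E[\sigma G]\ge(1-\beta)^K\,\mathbb P(m_k<\dots<m_1\le K).$$

Extend the independent sequence of firings indefinitely. As $n\to\infty$, the first firing times, divided by $Kn$, converge jointly to independent exponential variables $E_1,\dots,E_k$ of rate $\varphi$. The last probability therefore tends to
$$w_K=\mathbb P\big(\lceil KE_k\rceil<\dots<\lceil KE_1\rceil\le K\big).$$
As $K\to\infty$, this tends to $\mathbb P(E_k<\dots<E_1\le1)=(1-e^{-\varphi})^k/k!$. ∎

### Lemma 5

Take $N$ so large that $\log N\ge1$ and $N^{-1/4}\le(\log N)^{1-k}$. We use induction on $m$, with $C_0=0$.

If the tree reads nothing, there is nothing to prove. Otherwise $Q\ge1$ on every run, and the case $i=1$ follows from $h^2\le2$. We may thus assume $|\omega|\ge|\omega'|=i\ge2$. Put
$$\lambda_j=4k\beta^{-2}C_{m-1}(\log N)^{1-j}.$$

**Step 1: one child.** In this step all laws have depth $m-1$. Let $g\ne g'$ be roles of magnitude at least $j$. We have $P_g+P_{g'}\le2k\bar P$ and $M_g,M_{g'}\ge\beta\bar P$. For any tree of depth at most $\sqrt N$, the induction hypothesis gives
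$$\mathrm{KL}(M_g\|M_{g'})\le\sum\frac{(P_g-P_{g'})^2}{\beta\bar P}\le\frac{4k}\beta h^2(P_g,P_{g'})\le\lambda_j\,\mathbb E_{M_g}Q.\tag{6}$$

**Step 2: all children.** Let $A$ and $A'$ be two laws on tables of depth $m$. Suppose they have the same law of keys, and the same root entries as a function of the keys. Given the keys, let the children be independent, with laws $M_{g(y)}$ under $A$ and $M_{g'(y)}$ under $A'$. Suppose that whenever $g(y)\ne g'(y)$, both have magnitude at least $j$. We claim that
$$\mathrm{KL}(A\|A')\le\lambda_j\,\mathbb E_AQ,\tag{7}$$
even for the joint law of the root keys and the transcript.

Fix the keys. The probability of a feasible transcript is the product, over $y$, of the probability that child $y$ agrees with the entries read from it. The log likelihood ratio is therefore a sum with one term for each $y$.

To bound the term for $y$, condition also on all the other children. The tree now acts as a deterministic tree on child $y$, of depth at most $\sqrt N$. The conditional expectation of the term under $A$ is the divergence between the transcript laws of this induced tree. It is zero if $g(y)=g'(y)$. Otherwise, (6) bounds it by $\lambda_j$ times the conditional expected number of reads in child $y$. Averaging and summing over $y$ proves (7).

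**Step 3: locating a key.** For $2\le j\le|\omega|$, let $F_j$ be the event that the tree reads a root entry $T(t,(j,u^j_t))$ for some $t$. We claim that
$$P^m_\omega(F_j)\le4\big(\lambda_j+(\log N)^{1-k}\big)\,\mathbb E_{P^m_\omega}Q.\tag{8}$$

Let $A=P^m_\omega$. Define $A'$ in the same way, except that key $j$ is ignored in (5). The role $g(y)$ changes only if $j$ was the smallest firing key in (5). It then changes from magnitude $j-1$ to magnitude at least $j$. By (7),
$$\mathrm{KL}(A\|A')\le\lambda_{j-1}\mathbb E_AQ .$$

Under $A'$, replace by zero all root entries with labels $(j,\cdot)$. The resulting table is independent of key $j$. The run on it agrees with the true run until $F_j$ occurs. It makes at most $\sqrt N$ reads, and each meets key $j$ with probability at most $1/N$. Hence $A'(F_j)\le N^{-1/2}$.

Apply the variational inequality to $f=\frac14(\log N)\mathbf 1_{F_j}$. This gives
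$$\tfrac14(\log N)\,A(F_j)\le\lambda_{j-1}\mathbb E_AQ+N^{-1/4}.$$
Since $\lambda_{j-1}=\lambda_j\log N$ and $Q\ge1$, inequality (8) follows.

**Step 4: changing the role.** Let $P^*$ be the law that generates the children as for role $\omega$ and the root entries as for role $\omega'$, from the same keys.

Couple $P^m_\omega$ and $P^*$ so that only their root entries differ. The two transcripts agree unless $F_{|\omega|}$ or $F_i$ occurs. By (8) and $h^2\le2\,\mathrm{TV}$,
$$h^2(P^m_\omega,P^*)\le16\big(\lambda_i+(\log N)^{1-i}\big)\,\mathbb E_{P^m_\omega}Q .$$

The laws $P^m_{\omega'}$ and $P^*$ have the same root entries. If some key in $\{2,\dots,i\}$ fires on $y$, they assign the same $g(y)$. Otherwise both assign a role of magnitude at least $i$. By (7),
$$h^2(P^m_{\omega'},P^*)\le\lambda_i\,\mathbb E_{P^m_{\omega'}}Q .$$

Both expectations are at most $2k\,\mathbb E_{\bar P^m}Q$. The triangle inequality for $h$ proves the lemma with
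$$C_m=2k\big(136k\beta^{-2}C_{m-1}+32\big).\qquad∎$$

### Theorem 2

Fix $K$ and $\beta$, and draw $\sigma$ and the table as in Lemma 4. We may assume $|\hat V|\le1$, since clipping does not increase the error.

Simulate each call by reading one entry. Once the random choices of the estimator and of this simulation are fixed, the estimator is a decision tree of depth at most $Q_L$. For large $L$, we have $Q_L\le\sqrt N$. Lemma 5 gives, for each such tree,
$$\mathbb E[\sigma\hat V]\le\mathrm{TV}(P^K_k,P^K_{-k})\le\sqrt{C_KQ_L(\log N)^{1-k}}=o(1).$$
The same bound holds after averaging over the random choices.

Since $|\hat V-V^p|\ge\sigma V^p-\sigma\hat V$, Lemma 4 yields
$$\liminf_{L\to\infty}\mathcal E_L(Q_L)\ge(1-\beta)^Kw_K .$$
Let $\beta\to0$ and then $K\to\infty$. ∎

### Corollary 1

If $\varepsilon>\varphi^{k+1}/(k+1)!$, Theorem 1 gives $Q^*_L(\varepsilon)=O(\log^{k-1}L)$.

If $\varepsilon<(1-e^{-\varphi})^k/k!$, then $Q^*_L(\varepsilon)=\Omega(\log^{k-1}L)$. Otherwise $Q^*_L(\varepsilon)=o(\log^{k-1}L)$ along a subsequence. Taking $Q_L=Q^*_L(\varepsilon)$ on that subsequence and $Q_L=0$ elsewhere would contradict Theorem 2.

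For the range in (a), note that $\varphi/(1-e^{-\varphi})\le e^{\varphi/2}$. When $\varphi\le1/k$, the ratio of the lower endpoint to the upper endpoint is thus at most $\varphi e^{k\varphi/2}/(k+1)\le\sqrt e/2<1$.

For (b), take the least $k$ that satisfies the first condition above and the greatest $k$ that satisfies the second. By Stirling's formula, both are $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. ∎

### Theorem 3

**(a)** Let $\mathcal Z=[-2,2]$, let $q_Z$ be uniform on $[-1,1]$, and put $\delta=\varphi/(2L)$. Draw a uniform sign $\sigma$. Divide $\sigma\cdot(1,2]$ into $L$ equal intervals and choose one of them, $I$, uniformly. At every state, set
$$p_Z=(1-\delta)q_Z+\delta\,\mathrm{Unif}(I).$$
Then $\Delta_Z\equiv\varphi/L$.

The policy reports $\operatorname{sgn}z$ if $|z|>1$, and $0$ otherwise. The state stores the reports. The terminal reward is the first nonzero report, or $0$ if there is none. Hence $V^p=\sigma(1-(1-\delta)^L)$.

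Compare the true oracle with one that samples from $q_Z$ and reports the density $(1-\delta)q_Z$. The latter is independent of $\sigma$ and $I$. Over $Q$ calls, the two can be coupled to agree except with probability $Q(\delta+1/L)$. For $Q=o(L)$ and $|\hat V|\le1$, this gives $\mathbb E[\sigma\hat V]=o(1)$. The expected error is therefore at least $1-e^{-\varphi/2}-o(1)$.

**(b)** Let $q_Z$ be uniform on $[-1,1]$, and let the policy report the sign of each observation. The initial state is *active* with probability $\varphi/3$. A negative report at an odd step makes it permanently inactive. The state also stores the time and the product of the reports at even steps. The terminal reward is the product of all reports at even steps if the trajectory has remained active, and $0$ otherwise.

At inactive states, set $p_Z=q_Z$. At active states, let $p_Z$ be uniform on one half of $[-1,1]$. At odd steps this is the positive half. At an even step $t$, it is the half with a hidden sign $s_t$. Then $p_Z\le2q_Z$, and $\Delta_Z$ is the indicator that the state is active. Hence
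$$\mathbb E^q\sum_t\Delta_Z(x_t)\le\frac\varphi3\Big(1+2\sum_{j\ge1}2^{-j}\Big)=\varphi,\qquad V^p=\frac\varphi3\prod_{t\text{ even}}s_t .$$

Draw the hidden signs independently and uniformly. Each call depends on at most one of them. After fewer than $\lfloor L/2\rfloor$ calls, their product is still uniform given the transcript. The expected error is therefore at least $\varphi/3$. ∎
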